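# When Does the Low Rank Bootstrap Work for Graph Two-Sample Testing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two large graphs on a common vertex set are often compared by fitting a low rank model to each and simulating the null distribution of a spectral distance from the fits. Ghoshdastidar and von Luxburg (2018) observed that, even with the correct rank, this bootstrap rejects too often with one distance and behaves well with another.

We explain this observation by deriving the asymptotic rejection probability of both tests whenever the average degree $d$ grows faster than $\log n$. Each test keeps its level over well-conditioned random dot product graphs if and only if $d\gg\sqrt n$. For $d\ll\sqrt n$, the type-I error tends to 0 or 1 according to the sign of an explicit constant. With two equal communities and edge probabilities $p>q$, the Procrustes test switches between these extremes at $p/q=2+\sqrt5$. We then show that a chain of $k$ bootstrap steps moves the threshold to $n^{1/(2k)}$. The chain also gives a calibrated test for equality of latent subspaces at any polynomial degree, where the existing test needs $d\gg\sqrt n$.

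## 1 Introduction

In many network comparisons, only one graph is available from each population, so a threshold cannot be found by permuting whole graphs. Tang et al. (2017) proposed to estimate the edge probabilities by a truncated eigendecomposition and to simulate pairs of graphs from the estimate. Ghoshdastidar and von Luxburg (2018) combined this bootstrap with two statistics. `Boot-ASE` uses the Procrustes distance between adjacency spectral embeddings, and `Boot-EPA` uses the Frobenius distance between estimated population adjacencies. In their block model experiments with the true rank, `Boot-ASE` exceeded its level and `Boot-EPA` performed well. This raises the question studied here: *why should the same bootstrap calibrate one distance and not the other, and when does it calibrate either?*

Tang et al. (2017) found the first-order size of the embedding error and proved consistency with a theoretical threshold. Bhadra et al. (2019) did the same for the Frobenius statistic, and their preprint lists the accuracy of the bootstrap threshold as an open problem. Normal limits for related subspace distances were obtained by Li and Li (2018), Xia (2021) and Brahma et al. (2026). The last work is the closest to ours. Its limit theorem holds for $d\gg\log n$, but its data-driven test requires $d\gg\sqrt n$.

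Bootstrap theory for networks has dealt with other statistics, such as U-statistics of latent positions (Levin and Levina, 2019) and single eigenvector entries (Xie and Zhang, 2024). Shao and Le (2024) showed that the parametric bootstrap is biased for subgraph counts, and that a second bootstrap level reduces this bias in the Chung–Lu model. Iterated bias correction is due to Hall and Martin (1988), among others, and we borrow its formulation through bootstrap chains from Koltchinskii (2022).

We make three contributions.

1. We find the asymptotic level and power of `Boot-ASE` and `Boot-EPA` (Section 3). The good behaviour of `Boot-EPA` is explained by the equal degrees in the simulated model. With unequal degrees, its type-I error can tend to one.
2. We show that $k$ bootstrap steps restore the level when $d\gg n^{1/(2k)}$. For the Procrustes statistic, this condition is necessary for every $k$ (Section 4).
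3. We construct a test for equality of subspaces that reaches the separation rate of Brahma et al. (2026) at any polynomial degree (Section 5).

The hypothesis of equal edge probabilities can also be tested without fitting a model. One can count signed cycles (Jin et al., 2024), or use the classical randomisation that swaps the two observations independently at each vertex pair. Such swaps are not valid under the subspace hypothesis.

**Notation.** All limits are as $n\to\infty$, and $x\ll y$ means $x/y\to0$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The orthogonal projection onto the column space of $X$ is $\Pi_X$.

## 2 Problem Statement

Fix a known rank $r$, a level $\alpha\in(0,1)$ and a constant $\kappa>0$. Let $\rho=\rho_n\in(0,1]$ and $d=n\rho$, and assume throughout that $d\gg\log n$. Let $\mathcal X_\kappa$ be the set of matrices $X\in\mathbb R^{n\times r}$ whose rows satisfy
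$$
\|x_i\|\le 1/\kappa,\qquad x_i^Tx_j\ge\kappa,\qquad \rho\,x_i^Tx_j\le1-\kappa,\qquad \Sigma_X:=X^TX/n\succeq\kappa I .
$$
Take arbitrary sequences $X,Y\in\mathcal X_\kappa$, and put $P=\rho XX^T$ and $Q=\rho YY^T$. We observe independent loopless graphs $G$ and $H$, whose edges occur independently with probabilities $P_{ij}$ and $Q_{ij}$.

The adjacency spectral embedding $X_G$ consists of the $r$ leading singular vectors of the adjacency matrix $A_G$, each multiplied by the square root of its singular value. Put $\widehat X=\rho^{-1/2}X_G$ and $\widehat Y=\rho^{-1/2}X_H$. We consider three distances:
$$
D_{ASE}(X,Y)=\frac1n\min_{O^TO=I}\|X-YO\|_F^2,\qquad D_{EPA}(X,Y)=\frac{\|XX^T-YY^T\|_F^2}{n^2},
$$
and $D_{sub}(X,Y)=\|\Pi_X-\Pi_Y\|_F^2$. In each case the test statistic is $T=d\,D(\widehat X,\widehat Y)$. The factor $\rho$ is only a normalisation, and no test below needs its value.

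Given positions $X'$, draw $b$ independent pairs of graphs from $\rho X'X'^T$, with entries truncated to $[0,1]$. Let $\tau(X')$ be the $\lfloor\alpha b+\frac12\rfloor$-th largest of the resulting values of $T$. The tests `Boot-ASE` and `Boot-EPA` reject the hypothesis $P=Q$ when
$$
T>\max\{\tau(\widehat X),\tau(\widehat Y)\}.
$$
We let $b\to\infty$ at an arbitrary rate.

## 3 Testing with a single bootstrap step

For a function $h$, write $\langle h\rangle=\frac1n\sum_ih(x_i)$. Let $\Sigma=\Sigma_X$, $\bar x=\langle x\rangle$, $\theta(x)=x^T\bar x$ and $J=\langle\theta\,xx^T\rangle$. Thus $d\,\theta(x_i)$ is the $i$-th row sum of $P$. Define
$$
a_\rho(x)=\Sigma^{-1}\Big[\frac1n\sum_j x^Tx_j\,(1-\rho\,x^Tx_j)\,x_jx_j^T\Big]\Sigma^{-1},\qquad
v(x)=\Sigma^{-2}\big(\theta(x)x-J\Sigma^{-1}x\big).
$$
Put $a=a_0$ and $S=\langle a\rangle=\Sigma^{-1}J\Sigma^{-1}$. The matrix $a_\rho(x)/d$ is the asymptotic covariance of an embedded vertex (Athreya et al., 2016), and $v(x)/d$ is its leading bias in a sparse graph.

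With $\Omega=I$ for ASE and $\Omega=2\Sigma$ for EPA, let
$$
f(X)=2\operatorname{tr}(\Omega S),\qquad \sigma^2=8\big\langle\operatorname{tr}\big((\Omega a_\rho)^2\big)\big\rangle .
$$
Under the null hypothesis, $T$ is close to $f(X)$, and $\sigma/\sqrt n$ is the scale of its fluctuations.

The effect of replacing $X$ by $\widehat X$ is described by an operator $\mathcal L$. For a polynomial $h$, set
$$
\mathcal L\langle h\rangle=\big\langle v^T\nabla h+\tfrac12\operatorname{tr}(a\nabla^2h)\big\rangle . \tag{1}
$$
Extend $\mathcal L$ by the chain rule to smooth functions of finitely many moments. The right side of (1) is again such a function, so $\mathcal L$ can be iterated.

**Theorem 1 (Rejection probability of the bootstrap tests).** *Let $\beta=\mathcal Lf(X)$. Each of* `Boot-ASE` *and* `Boot-EPA` *rejects with probability*
$$
\Phi\left(\frac{\sqrt n}{\sigma}\left[d\,D(X,Y)-\frac{|f(X)-f(Y)|}{2}-\frac{\beta+o(1)}{d}\right]-z_\alpha\right)+o(1).
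$$
*In particular, the type-I error is*
$$
\Phi\left(-z_\alpha-\frac{\sqrt n}{d}\cdot\frac{\beta+o(1)}{\sigma}\right)+o(1). \tag{2}
$$

All proofs are in Appendix A. The bootstrap distribution has the right spread, but it is shifted by $\beta/d$. For $d\gg\sqrt n$, the shift is negligible and the type-I error tends to $\alpha$. For sparser graphs, the sign of $\beta$ decides the outcome.

**Corollary 2 (Behaviour on sparse graphs).** *Let $\log n\ll d\ll\sqrt n$.*

*(i) Suppose that all row sums of $P$ equal $d$, and let $d\mu_1,\dots,d\mu_r$ be its non-zero eigenvalues. Then*
$$
\beta_{ASE}=\sum_{s=1}^r\Big(\frac4{\mu_s}-\frac2{\mu_s^3}\Big),\qquad \beta_{EPA}=8r. \tag{3}
$$
*If $Q$ has the same row sums and $\|P-Q\|_F^2\to c$, then the rejection probability of* `Boot-EPA` *tends to 0 for $c<8r$ and to 1 for $c>8r$.*

*(ii) Consider two equal communities, with edge probabilities $p$ within and $q$ between communities, and $p/q>1$ fixed. The type-I error of* `Boot-ASE` *tends to 1 if $p/q<2+\sqrt5$, and to 0 if $p/q>2+\sqrt5$.*

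*(iii) For communities of sizes $n/5$ and $4n/5$ with edge probabilities $\rho\begin{pmatrix}5&2\\2&1\end{pmatrix}$, the type-I error of* `Boot-EPA` *tends to 1.*

The failing examples in (ii) and (iii) have $\beta<0$. By (2), they exceed the level along any subsequence with $d=O(\sqrt n)$. Hence the condition $d\gg\sqrt n$ is necessary for both tests.

Formula (3) reflects two competing effects. First, noise moves an eigenvalue $\mu$ to about $\mu+1/(d\mu)$, so the fitted model is easier to embed than the true one. This gives the term $-2/\mu^3$. It does not affect EPA, whose leading value $f=4r$ is free of the eigenvalues. Second, a vertex with an accidentally high degree receives both more noise and more weight in the fitted model. This gives the positive terms.

## 4 Testing with a bootstrap chain

The shift can be estimated by repeating the step that caused it. Put $X^{(1)}=\widehat X$, and let $X^{(j+1)}$ be the normalised embedding of one graph drawn from $X^{(j)}$. Define $Y^{(j)}$ from $\widehat Y$ in the same way, independently. Fix $k\ge1$ and let $c_j=(-1)^{j-1}\binom kj$.

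> **Proposed Tests** `Chain-ASE` and `Chain-EPA`: *Reject if* $\ T>\frac12\sum_{j=1}^kc_j\big(\tau(X^{(j)})+\tau(Y^{(j)})\big)$.

**Theorem 3 (Rejection probability of the chain tests).** *Let $\beta_k=(-1)^{k-1}\mathcal L^kf(X)$. Each chain test rejects with probability*
$$
\Phi\left(\frac{\sqrt n}{\sigma}\left[d\,D(X,Y)-\frac{\beta_k+o(1)}{d^k}\right]-z_\alpha\right)+o(1).
$$
*In particular, its type-I error tends to $\alpha$ if $d\gg n^{1/(2k)}$.*

*On the other hand, for every $k$ there is a model with two equal communities in which $\beta_k<0$ for* `Chain-ASE`. *In this model, the type-I error tends to 1 if $d\ll n^{1/(2k)}$, and stays bounded above $\alpha$ if $d=O(n^{1/(2k)})$.*

The correction also recovers power. When $n^{1/(2k)}\ll d\ll\sqrt n$, `Chain-EPA` detects every difference with $\|P-Q\|_F^2\gg d/\sqrt n$, a bound that tends to zero. In the setting of Corollary 2(i), `Boot-EPA` has no power until this quantity reaches $8r$.

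**Remark 4 (Computational effort).** One realisation of the chain suffices, because the relevant moments of the embedding are concentrated. The cost is about $k$ times that of the original bootstrap. A fully nested bootstrap would need of the order of $b^k$ graphs.

## 5 Testing equality of subspaces

We now test $\Pi_X=\Pi_Y$, which allows $P\ne Q$. For block models with $r$ blocks, this says that the two graphs have the same communities. Let $D=D_{sub}$, $\Omega=2\Sigma_X^{-1}$ and $\Lambda=\Sigma_Y^{-1}Y^TX/n$. Define
$$
\sigma^2(X,Y)=\frac2n\sum_i\operatorname{tr}\big((\Omega\Gamma_i)^2\big),\qquad \Gamma_i=a^X_\rho(x_i)+\Lambda^Ta^Y_\rho(y_i)\Lambda, \tag{4}
$$
where the superscript shows the positions from which $a_\rho$ is computed.

For $j=1,\dots,k$, draw $b$ pairs of graphs, each with one graph from $X^{(j)}$ and one from $Y^{(j)}$. Let $\Delta_j$ be the average of the resulting values of $T$, minus $d\,D(X^{(j)},Y^{(j)})$.

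> **Proposed Test** `Chain-Sub`: *Reject if* $\ T>\sum_{j=1}^kc_j\Delta_j+z_\alpha\,\sigma(\widehat X,\widehat Y)/\sqrt n$.

**Theorem 5 (Subspace test at polynomial degree).** *If $d\gg n^{1/(2k)}$ and $b\gg d$, then* `Chain-Sub` *rejects with probability*
$$
\Phi\left(\frac{d\sqrt n\,\|\Pi_X-\Pi_Y\|_F^2}{\sigma(X,Y)}-z_\alpha\right)+o(1).
$$

The test therefore has asymptotic level $\alpha$ and is consistent when $\|\Pi_X-\Pi_Y\|_F^2\gg1/(d\sqrt n)$. Brahma et al. (2026) attain this separation for $d\gg\sqrt n$, and they prove a lower bound of the same order for $d\gg\log n$. Their model class also contains indefinite matrices. Their impossibility result for adaptive confidence intervals concerns a class with weaker eigenvalues, so it does not conflict with Theorem 5.

## 6 Numerical illustration

Ghoshdastidar and von Luxburg (2018) simulate two equal communities with $p=0.1$ and $q=0.05$. Here $d=0.075n$ and $\mu_2=1/3$, so (3) gives $\beta_{ASE}=-40$ and $\beta_{EPA}=16$. With $a$ in place of $a_\rho$, the values of $\sigma^2$ are $256/3$ and $640/9$. The table evaluates (2) at $\alpha=0.05$ with the $o(1)$ terms dropped. These are formula values, not simulations.

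| $n$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|
| `Boot-ASE` | 0.57 | 0.14 | 0.07 |
| `Boot-EPA` | 0.007 | 0.03 | 0.04 |

The values agree qualitatively with the reported contrast. Formula (2) also accounts for the reported improvement of `Boot-ASE` on denser graphs.

## 7 Concluding remarks

Knowing the rank does not make the low rank bootstrap reliable. Unless the average degree is large compared with $\sqrt n$, its threshold is shifted, and either statistic can fail. A short chain removes the shift at any polynomial degree.

Our analysis assumes a fixed, correctly specified rank and positive eigenvalues of order $d$. It does not cover an over-estimated rank. For polylogarithmic degrees, no fixed $k$ repairs `Chain-ASE`, and we do not know whether a growing $k$ does.

# Appendix

## A Proofs for results

For matrices with $n$ rows, write $[U,U']=U^TU'/n$ and $|U|=\|U\|_F/\sqrt n$. Fix $k\ge1$ and put
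$$
W=\frac{A_G-P}{d},\quad W'=\frac{A_H-Q}{d},\quad \eta=\sqrt{\frac{\log n}{d}},\quad \zeta=\frac1{\sqrt{nd}},\quad \varepsilon=\frac1{\sqrt n}+\frac1{d^k}.
$$
Note that $\zeta\le1/d$. The off-diagonal entries of $W$ are centred, and $W_{ii}=-\rho\|x_i\|^2/d$.

Sections A.1–A.3 concern arbitrary deterministic sequences in $\mathcal X_{\kappa/2}$. Their estimates are therefore uniform over this class. In particular, they apply conditionally to random positions that lie in the class with probability tending to one. All tests are invariant under rotations of the embeddings, so we may choose these rotations freely.

### A.1 Expansion of the embedding

**Lemma 6.** *With probability $1-O(n^{-3})$, we have $\|W\|_2\le Cd^{-1/2}$, and for every $l\ge0$ all entries of $W^lX$ are at most $C(C\eta)^l$ in absolute value.*

*Proof.* We use Theorem 5.2 of Lei and Rinaldo (2015). If a graph has independent edges with $n\max P_{ij}\le d'$ and $d'\ge\log n$, then for each $s>0$ there is $C_s$ such that $\|A-\mathbb EA\|_2\le C_s\sqrt{d'}$ with probability at least $1-n^{-s}$. This gives the first claim.

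For the second, we use a leave-one-out argument in the spirit of Abbe et al. (2020). Let $x$ be a column of $X$, and let $t\in\mathbb C$ with $|t|=c/\eta$, so that $\|tW\|_2=o(1)$. Put $y=(I-tW)^{-1}x$. Define $y^{(i)}$ in the same way after deleting coordinate $i$, with $y^{(i)}=0$ if the inverse does not exist. Then
$$
y_{-i}-y^{(i)}=(I-tW_{-i,-i})^{-1}\,tW_{-i,i}\,y_i
$$
has Euclidean norm $o(|y_i|)$. Hence
$$
y_i=x_i+t\sum_{j\ne i}W_{ij}y_j^{(i)}+o(|y_i|),\qquad \|y^{(i)}\|_\infty\le(1+o(1))\|y\|_\infty .
$$
The vector $y^{(i)}$ is independent of row $i$ of $W$. By Bernstein's inequality, the sum has modulus at most $C_0\eta\|y^{(i)}\|_\infty$ with probability $1-O(n^{-5})$.

Take $c=1/(3C_0)$, and apply a union bound over $i$ and over $n$ equally spaced points of the circle $|t|=c/\eta$. At these points, $\|y\|_\infty\le2\|x\|_\infty$. Between neighbouring points, $y$ changes by $o(\|x\|_2/n)$ in Euclidean norm. So $\|y\|_\infty\le C$ on the whole circle, and Cauchy's estimate for $y=\sum_lt^lW^lx$ finishes the proof. ∎

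Work on this event. Let $\mathcal C$ be a fixed circle in the right half-plane, centred on the real axis, that encloses $[\kappa/2,4/\kappa^2]$. We have $A_G/d=XX^T/n+W$. By Weyl's inequality, $\mathcal C$ encloses exactly $r$ eigenvalues of this matrix, and the others are $o(1)$.

Put $g_l=[X,W^lX]$ and $g(z)=\sum_{l\ge0}g_lz^{-l-1}$. Multiplying by $z-A_G/d$ verifies that, on $\mathcal C$,
$$
(z-A_G/d)^{-1}X=(z-W)^{-1}X\,(I-g(z))^{-1}.
$$
Define $N_l=\frac1{2\pi i}\oint_{\mathcal C}z^{-l}(I-g(z))^{-1}dz$ and $M=[\widehat X,X]$. Integrating $z$ times the last identity gives
$$
\widehat XM=\sum_{l\ge0}W^lXN_l,\qquad M^TM=N_{-1}.
$$
The second equation uses $g(I-g)^{-1}=(I-g)^{-1}-I$. At $W=0$ we have $N_l=\Sigma^{1-l}$, so $N_{-1}$ is positive definite on our event. The matrix $MN_{-1}^{-1/2}$ is orthogonal. After rotating $\widehat X$ by it,
$$
\widehat X=\sum_{l\ge0}W^lXR_l,\qquad R_l=N_lN_{-1}^{-1/2}. \tag{5}
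$$
Here $\|R_l\|_2\le C^{l+1}$, and $R_l=\Sigma^{-l}$ at $W=0$. Lemma 6 now yields
$$
\max_i\|\widehat x_i-x_i\|=O(\eta). \tag{6}
$$

Truncate both (5) and the series for $g$ at $l=2k+3$, and call the result $\widetilde X$. It has bounded entries, and $|\widehat X-\widetilde X|=O(d^{-k-2})$. From now on, $R_l$ denotes the truncated coefficient, which is a smooth function of $g_0,\dots,g_{2k+3}$. Define $\widetilde Y$ and $R'_l$ from $H$ in the same way.

We need one derivative at $g_0=\Sigma$, $g_1=g_2=\dots=0$. The part of $(I-g(z))^{-1}$ that is linear in $g_2$ is $z^{-1}(z-\Sigma)^{-1}g_2(z-\Sigma)^{-1}$. Taking residues outside $\mathcal C$, it contributes $0$ to $N_{-1}$ and $-\Sigma^{-1}g_2\Sigma^{-1}$ to $N_0$. To first order in $g_2$, therefore,
$$
R_0=I-\Sigma^{-1}g_2\Sigma^{-2}. \tag{7}
$$

### A.2 Effect of one bootstrap step

A *row average of order $l$* is an expression $w=\frac1n\sum_i\prod_s(u_s)_i$, where each $u_s$ is a column of $W^{l_s}X$ or $W'^{\,l_s}Y$ and $\sum_sl_s=l$. The row averages of order zero are the joint moments of $(X,Y)$. We write $m$ for a sufficiently long finite list of these moments.

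**Lemma 7.** *(a) For a row average of order $l$, $\mathbb Ew$ equals $d^{-\lceil l/2\rceil}$ times a fixed polynomial in $(m,\rho,1/d)$.*

*(b) A joint cumulant of $j\ge2$ row averages of total order $l$ is $O(n^{1-j}d^{-l/2})$.*

*(c) If deterministic weights $h_i$ are inserted in a row average of order $l$, its variance is $O(|h|^2n^{-1}d^{-l})$.*

*Proof.* Expanding the matrix products gives a sum over labellings, by $\{1,\dots,n\}$, of a rooted tree with $l$ edges. Each edge is coloured $W$ or $W'$. Group the labellings according to which vertices share a label. Each group gives a connected multigraph with $\nu$ vertices, $\ell$ loops and $e$ distinct coloured non-loop edges. The expectation vanishes unless each of these $e$ edges occurs at least twice. So we may assume $\nu-1\le e\le l/2$.

Every moment $\mathbb E(dW_{ij})^s$ with $s\ge1$ is a polynomial in $P_{ij}$ without constant term. By inclusion–exclusion, summing a polynomial over $\nu$ distinct labels gives $n^\nu$ times a polynomial in $m$ and $1/n=\rho/d$. The group therefore contributes a polynomial in $(m,\rho,1/d)$ times
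$$
n^{\nu-1}\rho^{e+\ell}d^{-l}=d^{\,\nu-1-l}\rho^{\,e+\ell-\nu+1}. \tag{8}
$$
This proves (a).

For (b), label $j$ trees together. The cumulant of the $j$ monomials vanishes if their union is disconnected, by independence. It also vanishes if some coloured non-loop edge occurs only once. Otherwise $\nu-1\le e\le l/2$, and the moment–cumulant formula bounds it by $C\rho^ed^{-l}$. Summing over labels gives $O(n^{\nu-j}\rho^ed^{-l})=O(n^{1-j}d^{-l/2})$.

For (c), repeat this argument with two trees and use $2|h_ih_{i'}|\le h_i^2+h_{i'}^2$. ∎

A *smooth functional* is an expression $F(X,Y)=\phi(m,\rho,1/d)$, where $\phi$ is infinitely differentiable and does not depend on $n$. We write $F_0=\phi(\cdot,0,0)$. A function that is smooth only near the relevant compact set of arguments is extended by a cutoff. In this sense $D_{EPA}$, $D_{sub}$ and $\sigma^2$ are smooth functionals. So is $D_{ASE}$ when $|X-Y|$ is small.

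**Proposition 8.** *For every smooth functional $F$, there is a smooth functional $\mathcal BF$ such that*
$$
F(\widehat X,\widehat Y)=F(X,Y)+d^{-1}\mathcal BF(X,Y)+O_P(\zeta+d^{-k-2}).
$$
*For $F=D_{sub}$, the remainder has mean $O(\zeta^2+d^{-k-2})$ and standard deviation $O(\zeta+d^{-k-2})$. If $F$ depends only on $X$, then so does $\mathcal BF$, and $(\mathcal BF)_0=\mathcal LF_0$.*

*Proof.* On the event of Lemma 6, replacing $(\widehat X,\widehat Y)$ by $(\widetilde X,\widetilde Y)$ changes $F$ by $O(d^{-k-2})$. Expanding the moments multilinearly gives
$$
F(\widetilde X,\widetilde Y)=\chi(m,w,\rho,1/d),
$$
where $w$ is a finite list of row averages of positive order. The function $\chi$ is smooth and equals $F(X,Y)$ at $w=0$. Its arguments are bounded on the event, so we may take it to have compact support.

For any quantity represented in this way, let a superscript $\circ$ denote its value when $w$ is replaced by $\mathbb Ew$. By Lemma 7, $\mathbb E\|w-\mathbb Ew\|^2=O(\zeta^2)$ and $\mathbb Ew=\omega/d$, where $\omega$ is polynomial in $(m,\rho,1/d)$. Hence $F(\widetilde X,\widetilde Y)=F^\circ+O_P(\zeta)$, and
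$$
F^\circ=F(X,Y)+\frac{\mathcal BF}{d},\qquad \mathcal BF:=\int_0^1\omega^T\nabla_w\chi(m,t\omega/d,\rho,1/d)\,dt .
$$
This defines a smooth functional. Taylor's formula at $\mathbb Ew$ shows that $\chi-F^\circ$ has mean and second moment $O(\zeta^2)$. Since $D_{sub}$ is bounded and the exceptional event has probability $O(n^{-3})$, the second claim follows.

By the chain rule, it suffices to prove the last claim for $F=\langle h\rangle$ with $h$ a monomial. We need the coefficient of $1/d$ in $F^\circ$ at $\rho=0$, treating $m$, $\rho$ and $1/d$ as free variables. By (8), the only multigraph that contributes is a single doubled edge. Writing rows as column vectors, its contribution amounts to the substitutions
$$
(WX)_i(WX)_i^T\mapsto\frac{\Sigma a(x_i)\Sigma}{d},\qquad (W^2X)_i\mapsto\frac{\theta(x_i)x_i}{d},\qquad g_2\mapsto\frac Jd .
$$
Expand $h(\widetilde x_i)$ around $x_i$, using (5) and (7). The linear term gives $v(x_i)^T\nabla h/d$, and the quadratic term gives $\operatorname{tr}(a(x_i)\nabla^2h)/(2d)$. This is (1). The identity holds on an open set of the moment variables, so it can be iterated. ∎

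### A.3 Limit law of the statistics

For ASE and EPA, put $\Lambda=I$ and rotate $Y$ so that $[X,Y]$ is symmetric and positive semidefinite. For $D_{sub}$, take $\Lambda$ from Section 5. In all three cases, let $E=Y\Lambda-X$ and $\delta=|E|$, and define $\sigma(X,Y)$ by (4) with the appropriate $\Omega$. This quantity is bounded above. It is also bounded away from zero, because $a_\rho\succeq(\kappa/2)^2\Sigma^{-1}$.

We have
$$
\delta^2=O(D(X,Y)). \tag{9}
$$
For ASE, $\delta^2=D$. For subspaces, $E=(\Pi_Y-\Pi_X)X$. For EPA, let $Z=(X+Y)/2$. Then
$$
D=2\operatorname{tr}([Z,Z][E,E])+2\operatorname{tr}([Z,E]^2),
$$
where $[Z,E]$ is symmetric and $[Z,Z]\succeq\kappa I/4$.

**Proposition 9.** *If $\delta\to0$, then*
$$
T=d\,D(X,Y)+\mathcal BD(X,Y)+\frac{\sigma(X,Y)}{\sqrt n}\,\mathcal N_n+O_P\big(\delta\sqrt{d/n}\big)+o_P(\varepsilon),
$$
*where $\mathcal N_n$ converges in distribution to a standard normal variable. For ASE and EPA, the functional $F(X):=\mathcal BD(X,X)$ satisfies $F_0=f$ and*
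$$
\mathcal BD(X,Y)=\tfrac12\big(F(X)+F(Y)\big)+O(\delta^2). \tag{10}
$$

*Proof.* **Reduction to a Gram matrix.** Put $\widetilde E=\widetilde Y\Lambda-\widetilde X$ and
$$
V_1=[\widetilde X,\widetilde X],\qquad V_2=[\widetilde X,\widetilde E],\qquad V_3=[\widetilde E,\widetilde E].
$$
At $(\widetilde X,\widetilde Y)$, the three distances are
$$
\begin{aligned}
D_{ASE}&=\operatorname{tr}V_3+2\operatorname{tr}(V_1+V_2)-2\|V_1+V_2\|_*,\\
D_{EPA}&=2\operatorname{tr}(V_1V_3)+2\operatorname{tr}(V_2^2)+4\operatorname{tr}(V_2V_3)+\operatorname{tr}(V_3^2),\\
D_{sub}&=2\operatorname{tr}\big((V_1+V_2+V_2^T+V_3)^{-1}(V_3-V_2^TV_1^{-1}V_2)\big).
\end{aligned}
$$
The nuclear norm $\|\cdot\|_*$ is smooth near a positive definite matrix and has gradient $I$ there. So each distance has the form
$$
\operatorname{tr}(\Omega(V_1)V_3)+\psi(V_1,V_2,V_3),
$$
where $\Omega(V_1)$ is $I$, $2V_1$ or $2V_1^{-1}$, and the smooth function $\psi$ vanishes together with its gradient on $\{V_2=V_3=0\}$.

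As in Proposition 8, $V_j-V_j^\circ=O_P(\zeta)$ and $V_1^\circ=\Sigma+O(1/d)$. Moreover, $V_2^\circ$ and $V_3^\circ$ are $O(\delta+1/d)$. With $\xi=(\delta+1/d)\zeta$, the mean value theorem gives
$$
D(\widetilde X,\widetilde Y)-D^\circ=\operatorname{tr}\big(\Omega\,(V_3-V_3^\circ)\big)+O_P(\xi). \tag{11}
$$

**The leading fluctuation.** Expand $V_3$ bilinearly, using
$$
\widetilde E=E+Y(R_0'-I)\Lambda-X(R_0-I)+\sum_{l=1}^{2k+3}\big(W'^{\,l}YR_l'\Lambda-W^lXR_l\big).
$$
Every coefficient differs from its $\circ$-value by $O_P(\zeta)$. The matrices $R_0-I$ and $R_0'-I$, and all row averages of positive order, are $O_P(1/d)$. The term $[E,E]$ is deterministic. The other terms are of three kinds.

- If $E$ occurs once, the bracket has mean $O(\delta)$ by the Cauchy–Schwarz inequality. By Lemma 7(c), it fluctuates by $O_P(\delta\zeta)$, and so does the whole term.
- If $E$ does not occur but $R_0-I$ or $R_0'-I$ does, the term has two factors of size $O_P(1/d)$. It fluctuates by $O_P(\zeta/d)$.
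- Otherwise the bracket has order $l\ge2$ and fluctuates by $O_P(n^{-1/2}d^{-l/2})$. For $l\ge3$, the term fluctuates by $O_P(\zeta/d)$. For $l=2$, we may replace $R_1,R_1'$ by $\Sigma_X^{-1},\Sigma_Y^{-1}$ in the fluctuation at the same cost.

It follows that
$$
V_3-V_3^\circ=[U,U]-\mathbb E[U,U]+O_P(\xi),\qquad U=W'Y\Sigma_Y^{-1}\Lambda-WX\Sigma_X^{-1}. \tag{12}
$$

**Asymptotic normality.** Write
$$
\operatorname{tr}(\Omega[U,U])=\frac1n\sum_{i,j,l}u_{ij}^T\Omega u_{il},\qquad u_{ij}=W'_{ij}\Lambda^T\Sigma_Y^{-1}y_j-W_{ij}\Sigma_X^{-1}x_j .
$$
The terms with $j=l\ne i$ have total variance $O(n^{-1}d^{-3})$. Those with $j=i$ or $l=i$ have total variance $O(n^{-3}d^{-1})$. The remaining terms are uncorrelated for different pairs $(i,\{j,l\})$. Since $\sum_j\operatorname{Cov}(u_{ij})=\Gamma_i/d+O(1/(nd))$, their total variance is
$$
(1+o(1))\,\frac{\sigma^2(X,Y)}{nd^2}.
$$
Let $\mathcal N_n=d\sqrt n\,\operatorname{tr}\big(\Omega([U,U]-\mathbb E[U,U])\big)/\sigma(X,Y)$. Its variance tends to one. By Lemma 7(b), its $j$-th cumulant is $O(n^{1-j/2})$, which tends to zero for $j\ge3$. So $\mathcal N_n$ is asymptotically standard normal.

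The expansion of $T$ now follows from (11) and (12). Indeed, $D^\circ=D+\mathcal BD/d$, we have $d\xi=\delta\sqrt{d/n}+\zeta$, and truncation changes $T$ by $O(d^{-k-1})$.

**The centring.** For $Y=X$, we have $\psi(V^\circ)=O(d^{-2})$, and the coefficient of $1/d$ in $V_3^\circ$ at $\rho=0$ is $2S$. Hence $F_0=2\operatorname{tr}(\Omega S)=f$.

To prove (10), let $\varphi(s,t)=\mathcal BD(X+sE,X+tE)$ on $[0,1]^2$. This function is symmetric, because $D$ is symmetric and the construction treats both graphs alike. The joint moments have first derivatives $O(\delta)$ and second derivatives $O(\delta^2)$ in $(s,t)$. Therefore $\partial_s\partial_t\varphi=O(\delta^2)$, and integrating over the square gives (10). ∎

### A.4 Proofs of the rejection probabilities

**The chain.** Put $X^{(0)}=X$ and $Y^{(0)}=Y$, and rotate each embedding towards its predecessor as in (5). By (6), the first $k$ steps stay in $\mathcal X_{\kappa/2}$ with probability tending to one.

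Let $F$ be any smooth functional. By Proposition 8, its first difference along the chain is $d^{-1}\mathcal BF+o_P(\varepsilon)$. Applying this in turn to $\mathcal BF,\mathcal B^2F,\dots$ shows that its $k$-th difference at step zero is $d^{-k}\mathcal B^kF(X,Y)+o_P(\varepsilon)$. Equivalently,
$$
\sum_{j=1}^kc_jF(X^{(j)},Y^{(j)})=F(X,Y)+(-1)^{k-1}d^{-k}\mathcal B^kF(X,Y)+o_P(\varepsilon). \tag{13}
$$

**The thresholds for ASE and EPA.** Now let $F(X)=\mathcal BD(X,X)$. Conditionally on $X^{(j)}$, Proposition 9 applies with $\delta=0$ to each bootstrap replicate. For any fixed $c>0$, Markov's inequality shows that the fraction of replicates whose remainder exceeds $c\varepsilon$ is $o_P(1)$. The empirical distribution of the $b$ independent copies of $\mathcal N_n$ converges to $\Phi$. Also, $\sigma$ changes by $o_P(1)$ along the chain. Therefore
$$
\tau(X^{(j)})=F(X^{(j)})+z_\alpha\sigma/\sqrt n+o_P(\varepsilon).
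$$
Propositions 8 and 9 give $\mathcal B^kF=\mathcal L^kf+O(\rho+1/d)$, and $\rho d^{-k}\le1/n$. Since $\sum_jc_j=1$, (13) yields
$$
\sum_{j=1}^kc_j\tau(X^{(j)})=F(X)+\frac{\beta_k}{d^k}+\frac{z_\alpha\sigma}{\sqrt n}+o_P(\varepsilon). \tag{14}
$$
The same holds for $Y$, with its own values of $\beta_k$ and $\sigma$.

**Theorems 1 and 3.** For Theorem 1, take $k=1$. Each formula asserts that, for every $c>0$, the rejection probability lies between the values obtained with $\beta_k\pm c$, up to $o(1)$. It suffices to check this along subsequences. With $D=D(X,Y)$, there are three cases.

*Case 1: $dD=O(\varepsilon)$.* By (9), $\delta^2=O(\varepsilon/d)$. The values of $\sigma$ and $\beta_k$ at $X$ and $Y$ thus differ by $o(1)$, and Proposition 9 gives
$$
T=dD+\tfrac12\big(F(X)+F(Y)\big)+\sigma\mathcal N_n/\sqrt n+o_P(\varepsilon).
$$
Subtracting the average of the two thresholds (14) proves the formula of Theorem 3. The maximum of the two thresholds exceeds their average by $\frac12|F(X)-F(Y)|+o_P(\varepsilon)$. By smoothness,
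$$
F(X)-F(Y)=f(X)-f(Y)+O\big(\delta(\rho+1/d)\big).
$$
Here $\delta\rho=o(n^{-1/2})$ and $\delta/d=o(1/d)$, which proves the formula of Theorem 1.

*Case 2: $dD\gg\varepsilon$ and $D\to0$.* The errors $\delta^2$ and $\delta\sqrt{d/n}$ are $o(dD)$. For $k=1$, so are $F(X)-F(Y)$ and $f(X)-f(Y)$, because they are $O(\delta)$ and $d^2D\to\infty$. Hence $T$ exceeds the threshold by $(1+o_P(1))\,dD$. Both the rejection probability and the stated formula tend to one.

*Case 3: $D$ is bounded away from zero.* By (6), $T=(1+o_P(1))\,dD$, while the threshold is $O_P(1)$. Again both sides tend to one.

**Theorem 5.** Here $\varepsilon=O(n^{-1/2})$. The mean and variance bounds of Proposition 8 give
$$
\Delta_j=\mathcal BD(X^{(j)},Y^{(j)})+O_P\Big(\frac1n+\frac1{d^{k+1}}+\sqrt{\frac{d}{nb}}\Big).
$$
Apply (13) to $\mathcal BD$. Since $d^{-k}\ll n^{-1/2}$ and $b\gg d$, the threshold equals
$$
\mathcal BD(X,Y)+z_\alpha\sigma(X,Y)/\sqrt n+o_P(n^{-1/2}).
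$$
In Case 1, the result follows by comparison with Proposition 9. Cases 2 and 3 are as above. ∎

### A.5 Proof of Corollary 2

Consider either a model with equal row sums or a block model with $r$ blocks. In both, the column space of $X$ contains the all-ones vector and is invariant under $\operatorname{diag}(\theta(x_i))$. The invariance gives $v(x_i)=0$. The first property gives $x_j^T\Sigma^{-1}\bar x=1$ for all $j$, and hence $a(x)\bar x=x$. Formula (1) then yields
$$
\mathcal L\bar x=0,\qquad \mathcal L\Sigma=S,\qquad \mathcal LJ=\langle\theta a\rangle+2\Sigma .
$$
Since $f_{ASE}=2\operatorname{tr}(\Sigma^{-2}J)$ and $f_{EPA}=4\operatorname{tr}(\Sigma^{-1}J)$, we obtain
$$
\begin{aligned}
\beta_{ASE}&=4\operatorname{tr}\Sigma^{-1}+2\operatorname{tr}(\Sigma^{-2}\langle\theta a\rangle)-4\operatorname{tr}(\Sigma^{-1}S^2),\\
\beta_{EPA}&=8r+4\operatorname{tr}(\Sigma^{-1}\langle\theta a\rangle)-4\operatorname{tr}(S^2).
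\end{aligned}
$$

(i) Here $\theta=1$, $J=\Sigma$ and $\langle\theta a\rangle=S=\Sigma^{-1}$, which gives (3). For EPA, $f(X)=f(Y)=4r$ and $dD=\|P-Q\|_F^2/d$. The claim on the rejection probability follows from Theorem 1.

(ii) Take $\rho=(p+q)/2$, $\mu=(p-q)/(p+q)$ and $x_i=(1,\pm\sqrt\mu)^T$. By (3),
$$
\beta_{ASE}=2+\frac4\mu-\frac2{\mu^3}=\frac{2(\mu+1)(\mu^2+\mu-1)}{\mu^3}.
$$
This changes from negative to positive at $\mu=(\sqrt5-1)/2$, that is, at $p/q=2+\sqrt5$.

(iii) Let the blocks have proportions $\pi_s$ and edge probabilities $\rho B_{st}$. Put $M_{st}=\sqrt{\pi_s\pi_t}\,B_{st}$, and give block $s$ the position $\pi_s^{-1/2}M^{1/2}e_s$. With $\theta_s=\sum_tB_{st}\pi_t$ and $\theta'_s=\sum_tB_{st}\pi_t\theta_t$, we have
$$
\Sigma=M,\qquad S=M^{-1/2}\operatorname{diag}(\theta_s)M^{-1/2},\qquad \langle\theta a\rangle=M^{-1/2}\operatorname{diag}(\theta'_s)M^{-1/2}.
$$
Hence
$$
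\beta_{EPA}=8r+4\sum_{s,t}\big((M^{-1})_{st}\big)^2(\theta'_s-\theta_s\theta_t).
$$
In the stated example, $\theta=(2.6,\,1.2)$, $\theta'=(4.52,\,2)$ and $M^{-1}=\begin{pmatrix}5&-5\\-5&6.25\end{pmatrix}$. Therefore
$$
\beta_{EPA}=16+4(-56+35-28+21.875)=-92.5,
$$
and (2) applies. ∎

### A.6 Proof of the last part of Theorem 3

Let $r=2$, write positions as $(s,t)^T$, and put $m_{ij}=\langle s^it^j\rangle$. The vector field $\mathcal L$ commutes with the reflection $t\mapsto-t$. It therefore restricts to the set on which $m_{ij}=0$ for odd $j$. On this set, with $\mu=m_{02}$,
$$
a_{11}=\frac{s\,m_{30}}{m_{20}^2},\qquad a_{12}=\frac{t\,m_{12}}{m_{20}\,\mu},\qquad a_{22}=\frac{s\,m_{12}}{\mu^2},
$$
$$
v_1=\frac{m_{10}\,s}{m_{20}^2}\Big(s-\frac{m_{30}}{m_{20}}\Big),\qquad v_2=\frac{m_{10}\,t}{\mu^2}\Big(s-\frac{m_{12}}\mu\Big),\qquad f=\frac{2m_{10}m_{30}}{m_{20}^2}+\frac{2m_{10}m_{12}}{\mu^2}.
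$$
Give $m_{ij}$ the weight $j/2$. The terms of (1) involving $v_1$, $a_{11}$ and $a_{12}$ preserve weight. Those involving $v_2$ and $a_{22}$ form a vector field $\mathcal L'$ that lowers weight by 2. The two terms of $f$ have weights $0$ and $-1$.

In the model with positions $(1,\pm\sqrt\mu)^T$, an expression of weight $\gamma$ is a constant times $\mu^\gamma$. So, as $\mu\to0$,
$$
\mathcal L^kf=(\mathcal L')^k\big(2m_{10}m_{12}/\mu^2\big)+O(\mu^{-2k}).
$$
The field $\mathcal L'$ does not differentiate in $s$, so it is tangent to the set $\{m_{ij}=m_{0j}\text{ for all }i,j\}$. On that set, the function in parentheses is $2/\mu$, and $\mathcal L'\mu=1/\mu$. It follows that
$$
\beta_k=(-1)^{k-1}\big(\mu^{-1}\partial_\mu\big)^k\frac2\mu+O(\mu^{-2k})=-\frac{2\,(2k-1)!!}{\mu^{2k+1}}+O(\mu^{-2k}).
$$
This is negative for every sufficiently small fixed $\mu>0$. The conclusions on the type-I error follow from the first part of the theorem. ∎

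## B Detailed description of tests

The decisions do not depend on $\rho$, so all quantities can be computed with $\rho=1$ and $d=n$.

**Test** `Chain-ASE` (or `Chain-EPA`)

*Input:* graphs $G,H$; rank $r$; chain length $k$; number of replicates $b$; level $\alpha$.

1. Let $X^{(1)},Y^{(1)}$ be the embeddings of $G,H$, and compute $T$.
2. For $j=1,\dots,k-1$, draw one graph from each of $X^{(j)}$ and $Y^{(j)}$. Embed them to obtain $X^{(j+1)}$ and $Y^{(j+1)}$.
3. For $j=1,\dots,k$, compute $\tau(X^{(j)})$ and $\tau(Y^{(j)})$, each from $b$ fresh pairs of graphs.

*Output:* reject if $T>\frac12\sum_jc_j\big(\tau(X^{(j)})+\tau(Y^{(j)})\big)$.

**Test** `Chain-Sub`

*Input:* as above, with $b$ large compared with the average degree.

1. Carry out steps 1 and 2 above with $D_{sub}$.
2. For $j=1,\dots,k$, compute $\Delta_j$ from $b$ fresh pairs of graphs.
3. Compute $\widehat\sigma=\sigma(X^{(1)},Y^{(1)})$ from (4).

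*Output:* reject if $T>\sum_jc_j\Delta_j+z_\alpha\widehat\sigma/\sqrt n$.
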